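\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{\bf Learning-augmented auctions\\ that may sell to lower bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study truthful single-item auctions whose revenue is compared to the highest valuation. The number $n$ of agents is known, valuations lie in $[1,H]$, and a prediction $\hu>1$ of the highest valuation is given. Caragiannis and Kalantzis found the trade-off between consistency $\gamma$ and robustness $\rho$ for auctions that sell only to a highest bidder. We show how far arbitrary randomized dominant-strategy auctions can improve it. For every $n$, we find the exact trade-off when $\gamma$ is close enough to $1$. The term $\ln\hu$ in their condition becomes $\sum_{k\geq1}(1-1/\hu)^k/(k+n-1)$, so that, for fixed $\hu$, robustness improves by a factor of $\Theta(n)$. For fixed $H$ and $\hu$ and growing $n$, we determine the rest of the trade-off, except at one value of $\rho$, up to an exponentially small error. The best consistency lies at distance $e^{-\Theta(n)}$ below an explicit curve, which converges to the trade-off of one-way trading. Finally, for $\hu\geq\rho^{-2}$, we give a condition that is tight up to an additive $3\rho$ for all $n$ simultaneously.
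\end{abstract}

\section{Introduction}
We consider the sale of a single item by a seller who has no prior distribution but has a possibly wrong prediction. Each of $n$ agents has a private valuation in a known interval $[1,H]$, and the seller is given an estimate $\hu$ of the highest one. She wants a truthful auction that is {\em $\gamma$-consistent} and {\em $\rho$-robust}. That is, its expected revenue should be at least a $\gamma$-fraction of the highest valuation when the estimate is correct, and at least a $\rho$-fraction always.

\citet{CK24} solved this problem for {\em intuitive} auctions, which are anonymous and never give the item to anyone but a highest bidder. They proved that such an auction exists if and only if
\begin{align}\label{eq:CK}
\gamma+\rho\cdot\ln M\leq 1,\qquad\text{where } M=\max\left\{\hu,\frac{H\rho}{\gamma}\right\}.
\end{align}
The number of agents does not appear in this condition. Indeed, their impossibility proof uses a single agent, and an intuitive auction can make no use of additional agents with low valuations.

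A general auction can. Whenever the highest bidder does not get the item, any other agent is willing to pay $1$ for it. Truthfulness makes such sales costly, since a cheap share offered to an agent must remain available to her when she bids more. However, the cheap shares can be spread over many agents, and only one of them turns out to be the highest bidder. So the single-agent impossibility does not carry over, and it is unclear how much of (\ref{eq:CK}) survives.

\subsection{Our contribution}
We study all randomized dominant-strategy incentive-compatible auctions, for a known number of agents and a prediction $\hu>1$.

Our first result (Theorem~\ref{thm:exact}) is exact and holds for every $n$. If $\gamma$ is close enough to $1$, in a sense that we make explicit, the optimal trade-off is
\begin{align*}
\gamma+\rho\cdot\Lambda_n(\hu)\leq1,\qquad\text{where }\Lambda_n(z)=\sum_{k\geq1}\frac{(1-1/z)^k}{k+n-1}.
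\end{align*}
Notice that $\Lambda_1(z)=\ln z$. For fixed $\hu$, the robustness in this range exceeds that of intuitive auctions by a factor of $\Theta(n)$. The gain is already visible in small markets. For $H=\hu=2$ and $\rho=1/2$, the best consistency of an intuitive auction is about $0.65$. The true optimum is about $0.86$ with three agents and about $0.95$ with ten.

Our second result (Theorem~\ref{thm:many}) concerns any non-decreasing revenue requirement, including robustness as a function of the prediction error. We give a necessary and a sufficient condition that differ by at most $1/n$. For requirements that satisfy a regularity assumption, we show that the necessary condition becomes sufficient when it holds with a margin exponentially small in $n$, and that an exponentially small margin is unavoidable. The auction sometimes sells to the second-highest bidder at a random price close to $1$. Without charging lower bidders more than $1$, a margin of $\Omega(1/n)$ would be needed.

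Together, the two results locate the trade-off for fixed $H$ and $\hu$ and large $n$ (Corollary~\ref{cor:frontier}). They do so exactly for $\rho<\min\{1/\hu,\hu/H\}$, and up to $e^{-\Theta(n)}$ for larger $\rho$.

The constants in that statement deteriorate as $H$ grows. Our third result (Theorem~\ref{thm:wide}) is uniform in all parameters, provided that $\hu\geq\rho^{-2}$. It shows that, up to an additive $O(\rho)$, having $n$ agents amounts to dividing $M$ in (\ref{eq:CK}) by $\min\{n,1/\rho\}$.

\subsection{Related work}
The model is due to \citet{XL22}, who considered deterministic auctions. Our starting point is the work of \citet{CK24}, and we use their variant of Myerson's Lemma throughout. Auctions with predictions have also been studied with other benchmarks or other kinds of predictions \citep{BGTZ23,LWZ23,SSPS26}.

Without predictions, the optimal ratio for one agent is $1/(1+\ln H)$ \citep{EM10}. The closest work with several agents is by \citet{ABB23}, recently extended to several units by \citet{A26}. They find the optimal auction for i.i.d.\ valuations from an unknown distribution on a known interval, and show that it sometimes sells to lower bidders. We owe three things to \citet{ABB23}:
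\begin{itemize}
\item the pooling auction, which gives the easy part of Theorem~\ref{thm:many};
\item the format of the auction in Section~\ref{sec:exact-if}, in which allocation probabilities are functions of the highest bid;
\item the function $\Lambda_n$, which appears in their work, up to scaling, as a distribution of reserve prices.
\end{itemize}
Their guarantees hold in expectation over i.i.d.\ (or positively dependent) valuations. Ours must hold on every profile, which is equivalent to allowing arbitrary correlation. Lower bounds from equal-revenue distributions, and random partitions of the agents, are standard tools in competitive auctions \citep{GHKSW06}.

Our bounds converge, as $n$ grows, to expressions known from one-way trading. The prediction-free limit is the competitive ratio of \citet{EFKT01}, and the limit for $\hu=H$ is the trade-off of \citet{SLHWT21}. General performance profiles for one-way trading were studied by \citet{EADL24}. That problem has no incentive constraints and no counterpart of the dependence on the number of agents, which is our subject.

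\section{Preliminaries}
There are $n$ agents with valuations in $[1,H]$. The parameters $n$, $H$, and $\hu\in(1,H]$ are known. An auction consists of measurable functions $x_i\geq0$ and $p_i$ of the bid vector, giving the probability that agent $i$ gets the item and her expected payment, with $\sum_i x_i\leq1$. It is {\em dominant-strategy incentive-compatible} (DSIC) if, whatever the other bids, truthful bidding maximizes each agent's expected utility and makes it non-negative. We break ties between bids by a fixed order of the agents, and call the first two agents in the resulting ranking the {\em leader} and the {\em runner-up}.

When an agent and the other bids are fixed, we write $x(z)$ and $p(z)$ for her allocation and payment at bid $z$, and $U(z)=z\cdot x(z)-p(z)$ for her utility.

\begin{lemma}[\citealp{M81}]\label{lem:myerson}
An auction is DSIC if and only if, for every agent and all bids of the others, $x$ is non-decreasing, $U(1)\geq0$, and $U(t)=U(1)+\int_1^t x(z)\ud z$ for all $t\in[1,H]$.
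\end{lemma}

Raising payments so that $U(1)=0$ preserves DSIC and does not lower the revenue. We always assume this normalization. We call
\begin{align*}
q(t)=p(t)-x(t)=\int_1^t(x(t)-x(z))\ud z
\end{align*}
the agent's {\em premium}. It is non-negative and non-decreasing, with $q(1)=0$. The revenue is at most $1$ plus the sum of the premiums. In a deterministic auction with a monotone allocation rule, the winner pays the infimum of her winning bids, which is at least $1$.

The first identity below is the variant of Myerson's Lemma of \citet{CK24}. The second is a shifted version of it.

\begin{lemma}\label{lem:alt}
In a DSIC auction, for every $t\in(1,H]$,
\begin{align*}
\frac{U(t)}{t}=\int_1^t\frac{p(z)}{z^2}\ud z\qquad\text{and}\qquad x(t)=x(1^+)+\frac{q(t)}{t-1}+\int_1^t\frac{q(z)}{(z-1)^2}\ud z.
\end{align*}
\end{lemma}
\begin{proof}
For $a\in\{0,1\}$, the function $U(z)/(z-a)$ is locally absolutely continuous on $(1,H]$, with derivative $(p(z)-a\cdot x(z))/(z-a)^2$ almost everywhere. Its limit at $1$ is $0$ if $a=0$ and $x(1^+)$ if $a=1$. Integrate, and for $a=1$ use $U(t)=(t-1)x(t)-q(t)$.
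\end{proof}

A {\em target} is a non-decreasing right-continuous function $R:[1,H]\to[0,\infty)$ with $R(1)\leq1$. It is {\em achievable} if some DSIC auction has revenue at least $R(t)$ on every profile with highest valuation $t$. A pair $(\gamma,\rho)$, always with $0<\rho\leq\gamma\leq1$, is {\em achievable} if some DSIC auction is $\gamma$-consistent and $\rho$-robust. Define
\begin{align*}
R_{\gamma,\rho}(t)=\begin{cases}\rho t,&t<\hu\\ \max\{\gamma\hu,\rho t\},&t\geq\hu.\end{cases}
\end{align*}

\begin{lemma}\label{lem:target}
The pair $(\gamma,\rho)$ is achievable if and only if the target $R_{\gamma,\rho}$ is.
\end{lemma}
\begin{proof}
The ``if'' part is clear. For the converse, let $\phi(z)=\hu$ if $\hu\leq z\leq\gamma\hu/\rho$, and $\phi(z)=z$ otherwise. Apply $\phi$ to every bid and then use the given allocation rule. Since $\phi$ is non-decreasing, the new rule is monotone. Since $\phi(z)\leq z$, the new payment of an agent with bid $t$ is
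\begin{align*}
x(\phi(t))+\int_1^t\big(x(\phi(t))-x(\phi(z))\big)\ud z\geq x(\phi(t))+\int_1^{\phi(t)}\big(x(\phi(t))-x(z)\big)\ud z=p(\phi(t)),
\end{align*}
where $x$ and $p$ are taken at the rounded bids of the others. So the new revenue is at least the old revenue on the rounded profile. The latter is at least $R_{\gamma,\rho}$ at the highest original bid.
\end{proof}

Direct integration, distinguishing whether $\gamma\hu/\rho\geq H$ or not, gives
\begin{align}\label{eq:cost}
\frac{R_{\gamma,\rho}(H)}{H}+\int_1^H\frac{R_{\gamma,\rho}(z)}{z^2}\ud z=\gamma+\rho\ln M.
\end{align}

\section{The exact trade-off near perfect consistency}
This section contains our first result.

\begin{theorem}\label{thm:exact}
Let $n\geq1$, and assume that $\rho H\leq\gamma\hu$ and $\rho\,(1+n\Lambda_n(\hu))\leq1$. Then $(\gamma,\rho)$ is achievable if and only if $\gamma+\rho\Lambda_n(\hu)\leq1$. The ``only if'' part holds without the two assumptions.
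\end{theorem}

For $\gamma<1$ close enough to $1$, the value $\rho=(1-\gamma)/\Lambda_n(\hu)$ satisfies both assumptions, so it is the optimal robustness. The optimum for intuitive auctions is then $(1-\gamma)/\ln\hu$. Since $n\leq k+n-1\leq nk$ for $k\geq1$, the ratio of the two satisfies
\begin{align*}
n\cdot\frac{\ln\hu}{\hu-1}\leq\frac{\ln\hu}{\Lambda_n(\hu)}\leq n.
\end{align*}

For the proof, let $F(z)=1-1/z$ and $\mu_n(z)=\sum_{k\geq0}F(z)^k/(k+n)$, so that $\Lambda_n=F\mu_n$. From $\sum_{k\geq0}F(z)^k=z$ and $F'(z)=1/z^2$, we obtain
\begin{gather}
n\mu_n(z)\leq z,\qquad n\Lambda_n(z)\leq z-1,\qquad \mu_n(z)F(z)^n=\int_1^z\frac{F(y)^{n-1}}{y}\ud y,\label{eq:mu}\\
z^2\Lambda_n'(z)=z-(n-1)\mu_n(z)=\sum_{k\geq0}\frac{k+1}{k+n}F(z)^k.\label{eq:Lambda}
\end{gather}
In particular, the quantity in (\ref{eq:Lambda}) is positive and increasing in $z$.

\subsection{Proving the ``if'' part of Theorem~\ref{thm:exact}}\label{sec:exact-if}
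As $\rho H\leq\gamma\hu$ means $M=\hu$, it suffices to apply the next lemma with $s=\hu$.

\begin{lemma}\label{lem:auction}
If some $s\in[1,\hu]$ satisfies $\rho\,(1+n\Lambda_n(s))\leq1$ and $\gamma+\rho\,(\Lambda_n(s)+\ln(M/s))\leq1$, then $(\gamma,\rho)$ is achievable.
\end{lemma}
\begin{proof}
Write $R=R_{\gamma,\rho}$ and define
\begin{align*}
\ell(t)=\begin{cases}\rho\mu_n(t),&t<s\\0,&t\geq s,\end{cases}\qquad \pi(t)=R(t)-(n-1)\ell(t),\qquad X(t)=\frac{\pi(t)}{t}+\int_1^t\frac{\pi(z)}{z^2}\ud z.
\end{align*}
When the highest bid is $t$, the leader gets the item with probability $X(t)$, and each other agent gets it with probability $\ell(t)$. Payments are given by Lemma~\ref{lem:myerson}.

We first check monotonicity. By (\ref{eq:Lambda}), $\pi$ is non-decreasing. Hence so is $X$, because $X(t')-X(t)\geq(\pi(t')-\pi(t))/t'$ for $t<t'$. For $t<s$, equation (\ref{eq:Lambda}) also gives $\int_1^t\pi(z)z^{-2}\ud z=\rho\Lambda_n(t)$, and so
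\begin{align}\label{eq:X}
X(t)=\ell(t)+\rho\left(1-\frac{n\mu_n(t)}{t}\right)\geq\ell(t).
\end{align}
Trivially, $X(t)\geq\ell(t)$ for $t\geq s$ as well. An agent whose highest competing bid is $b$ gets $\ell(b)$ as long as she is not the leader, and $X(z)\geq X(b)\geq\ell(b)$ when she leads with bid $z$. So the allocation rule is monotone.

Next, we check feasibility. For $t<s$, equation (\ref{eq:X}) shows that the total allocation is $\rho\,(1+n\Lambda_n(t))\leq1$. For $t\geq s$, it is at most $X(H)$, which by (\ref{eq:cost}) equals $\gamma+\rho\ln M-\rho\ln s+\rho\Lambda_n(s)\leq1$.

Finally, let $V(t)=t\int_1^t\pi(z)z^{-2}\ud z$. Then $V(t)=\int_1^tX(z)\ud z$ and $tX(t)-V(t)=\pi(t)$. We have $V(b)=\rho b\Lambda_n(b)=(b-1)\ell(b)$ for $b<s$, and $V(b)\geq0=(b-1)\ell(b)$ otherwise. Thus, the utility of a leader with bid $t$ is $(b-1)\ell(b)+V(t)-V(b)\leq V(t)$, and she pays at least $\pi(t)$. Each other agent pays $\ell(t)$. The revenue is therefore at least $R(t)$.
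\end{proof}

For $n\geq2$ and $s>1$, we have $\Lambda_n(s)<\ln s$. Taking $s$ slightly above $1$ in Lemma~\ref{lem:auction} thus improves the consistency of every pair that satisfies (\ref{eq:CK}) with equality.

\subsection{Proving the ``only if'' part of Theorem~\ref{thm:exact}}
We prove a statement about arbitrary targets, which we will need again in Section~\ref{sec:wide}.

\begin{lemma}\label{lem:ER}
Let $R$ be achievable, and let $m(s)=F(s)^{-n}\int_1^sR(z)F(z)^{n-1}z^{-2}\ud z$. Then $R(s)/s+F(s)m(s)\leq1$ for every $s\in(1,H]$.
\end{lemma}
\begin{proof}
Draw the valuations independently from $[1,s]$ with density $1/(F(s)z^2)$. The expected value of $R$ at the highest valuation is $n\cdot m(s)$.

Fix an agent and the valuations of the others. If her valuation is $s$, the revenue is at least $R(s)$. Revenue and utilities sum to at most $s$, and utilities are non-negative. Hence $U(s)\leq s-R(s)$. By Lemma~\ref{lem:alt}, her expected payment is $U(s)/(sF(s))\leq(1-R(s)/s)/F(s)$. Summing over the agents gives $n\cdot m(s)\leq n(1-R(s)/s)/F(s)$.
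\end{proof}

By Lemma~\ref{lem:target}, we may take $R=R_{\gamma,\rho}$ and $s=\hu$. Then $R(s)/s=\gamma$, and $m(s)=\rho\mu_n(\hu)$ by (\ref{eq:mu}). This gives $\gamma+\rho\Lambda_n(\hu)\leq1$ and completes the proof of Theorem~\ref{thm:exact}.

\section{The trade-off with many agents}
We now turn to general targets. For a target $R$, let $S(t)=\max\{R(t)-1,0\}$ and define
\begin{align*}
I(f)=\frac{f(H)}{H-1}+\int_1^H\frac{f(z)}{(z-1)^2}\ud z,\qquad C(R)=I(S),\qquad\sigma_n(R)=1-\frac{R(1)}{n}-C(R).
\end{align*}
We call $\sigma_n(R)$ the {\em margin} of $R$. For $K\geq2$, we say that $R$ is {\em $K$-regular} if
\begin{itemize}
\item[(R1)] $H\leq K$ and $R(1)\leq1-1/K$;
\item[(R2)] $(t-1)/K\leq R(t)-R(1)\leq K(t-1)$ for all $t\in[1,H]$;
\item[(R3)] there is an interval $[a,a+1/K]\subseteq[1,H]$ with $R(a)\geq1$, on which $R(t)-t/K$ is non-decreasing.
\end{itemize}

\begin{theorem}\label{thm:many}
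\leavevmode
\begin{itemize}
\item[(a)] For $n\geq2$, a target $R$ is achievable if $\sigma_n(R)\geq(1-R(1))/n$, and only if $\sigma_n(R)\geq0$.
\item[(b)] For every $K\geq2$, there are constants $c,c'>0$ and $n_0$ such that, for $n\geq n_0$, a $K$-regular target $R$ is achievable if $\sigma_n(R)\geq e^{-cn}$, and only if $\sigma_n(R)\geq e^{-c'n}$.
\end{itemize}
\end{theorem}

The two directions are proved in Sections~\ref{sec:many-if} and~\ref{sec:many-only-if}, and Section~\ref{sec:appl} applies the theorem to consistency and robustness. In the proofs, we write $\rho=R(1)$, $C=C(R)$, and $\sigma=\sigma_n(R)$. For a $K$-regular target, we let $t_0=\min\{t:R(t)\geq1\}$. By (R1) and (R2), we have $t_0-1\geq1/K^2$.

\subsection{Proving the ``if'' parts of Theorem~\ref{thm:many}}\label{sec:many-if}
Let $\nu$ be the measure on $(1,H]$ given by $\mathrm{d}\nu(z)=\mathrm{d}S(z)/(z-1)$. Then $\int_{(1,t]}(z-1)\ud\nu(z)=S(t)$ and, by Fubini's theorem, the total mass of $\nu$ is $C$.

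For part (a), the assumption reads $C\leq1-1/n$, and we use the pooling auction of \citet{ABB23}. Draw $\tau$ from $\nu/(1-1/n)$, with the remaining probability at $\infty$, and independently draw an agent $j$ uniformly at random. The leader wins if she bids at least $\tau$; otherwise $j$ wins. This rule is monotone. With highest bid $t$, the price is always at least $1$, and it is at least $\tau$ if $\tau\leq t$ and $j$ is not the leader. So the revenue is at least $1+S(t)\geq R(t)$.

For part (b), we cannot afford to let the leader buy at price $1$ with probability $1/n$. When all other agents bid $1$, our auction lets her do so only with probability $\rho/n$. When the second-highest bid is $1+w$, this probability grows by $O(w/n)$. We recover the loss by sometimes charging the runner-up a premium of order $w$. Each scale of $w$ needs only an $O(1/n)$ share of these sales, so $\Omega(n)$ scales can be covered.

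\paragraph{Parameters.} Let $\beta=1/(5K)$ and $a_k=a+k\beta$ for $k=0,\dots,5$, with $a\geq t_0$ as in (R3). Set
\begin{align*}
\alpha=\frac{\beta}{K^2},\quad\lambda=\frac{\beta}{2K},\quad\kappa=\frac{\alpha\beta}{2K},\quad\epsilon=\frac{\kappa\alpha}{16K},\quad d=\frac{\alpha\lambda}{K^2},\quad N=\left\lfloor\frac{\epsilon dn}{12K^2}\right\rfloor.
\end{align*}
Let $n$ be large enough that $n\geq\max\{12,3K\}$ and $N\geq1$. We show that $\sigma\geq2^{-N}$ suffices. This proves the claim with $c=\epsilon d\ln2/(24K^2)$.

\paragraph{The auction.} The seller draws the following four items independently.
\begin{itemize}
\item A uniformly random ordered triple $J=(j_1,j_2,j_3)$ of distinct agents, and a partition of the agents into $Y$ and $Z$. The agents of $J$ are in $Y$, and each other agent is placed by a fair coin.
\item A value $\theta\in[1,t_0]$ with $\Pr[\theta\leq t]=\min\{R(t),1\}$.
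\item A threshold $\tau\in[t_0,H]$ with distribution $\nu/C$.
\item A value $r$, uniformly from $\{2^{-1},\dots,2^{-N}\}$.
\end{itemize}
By (R3) and $C\leq1$, each interval $(a_k,a_{k+1}]$ contains $\tau$ with probability at least $\alpha$. The seller then makes two further choices with fresh coins.
\begin{itemize}
\item If $\tau>a_4$, she raises a {\em flag} with probability $\kappa$.
\item If $\tau\in(a_2,a_3]$, she sets $\tau'=t_0$ with probability $\epsilon r\lambda$ and $\tau'=a_4$ with probability $\epsilon r(1-\lambda)$. In all other cases, $\tau'=\tau$.
\end{itemize}
The threshold $\tau_i$ of agent $i$ is $\tau'$ if some agent outside $J\cup\{i\}$ bids at least $1+r$, and $\tau$ otherwise. The first applicable rule below determines the winner, who pays the infimum of her winning bids.
\begin{enumerate}
\item If the leader $i$ bids at least $\tau_i$, she wins.
\item If the flag is raised, the highest bid in $Z$ lies in $[a_2,a_4)$, and the highest bid in $Y$ is at least $1+r$, then the highest-ranked agent of $Y$ wins.
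\item Let $A$ be the set of agents who bid at least $\theta$. If $A$ is empty, nobody wins. If $A=\{j_k\}$ or $A=\{j_k,j_{k+1}\}$ for some $k$ (indices modulo $3$), then $j_{k+1}$ wins. Otherwise, $j_1$ wins.
\end{enumerate}
The agent selected by rule 3 belongs to $J$, and is still selected if she joins $A$. She is not the member of $A$ when $|A|=1$, and she is $j_1$ when $\theta=1$.

\paragraph{Truthfulness.} Fix the random choices, and let the winner raise her bid. We check that she still wins.

If she won by rule 1, she is still the leader and her threshold has not changed.

If she won by rule 2, all thresholds equal $\tau$ and all other bids are below $\tau$. So either she now wins by rule 1, or rule 2 selects her again.

If she won by rule 3, she belongs to $J\subseteq Y$, and her bid affects no threshold. So rule 1 cannot now select another agent. If rule 2 now applies, the reason is that she has become the only agent of $Y$ who bids at least $1+r$, and it selects her. If neither rule applies, rule 3 selects her again.

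Hence the auction is a distribution over deterministic DSIC auctions.

\paragraph{Revenue.} Fix a profile with leader $i$, highest bid $t$, and second-highest bid $b=1+w$. Let $\bar w=\min\{w,1\}$. The item is sold whenever $\theta\leq t$, which settles the case $t<t_0$. So let $t\geq t_0$. Then the item is always sold, and we must show that the expected premium (the price minus $1$) is at least $S(t)$.

Let $\psi(z)=(z-1)\one\{z\leq t\}$ and $g=\E[r\one\{r\leq w\}]$. Consider the events
\begin{align*}
B&=\{\theta=1,\ i=j_1\}\cup\{1<\theta\leq b,\ i\in J\},\\
W&=\{\text{the flag is raised},\ t\in[a_2,a_4),\ i\in Z,\ \text{the runner-up is in }Y\setminus J,\ r\leq w\}.
\end{align*}
We claim that, for all random choices, the premium is at least
\begin{align}\label{eq:premium}
\one_{B^c}\cdot\big(\psi(\tau_i)+\max\{b-\tau_i,0\}\big)-K\cdot\one\{\text{flag raised},\ b\geq a_2\}+r\cdot\one_W.
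\end{align}
First, suppose that $t\geq\tau_i$. Then $W$ fails, and the expression in parentheses equals $\max\{\tau_i,b\}-1<K$. If $B$ holds, or if the flag is raised and $b\geq a_2$, then (\ref{eq:premium}) is not positive. Otherwise, no bid lets $i$ win by rule 2 or rule 3, so she pays at least $\max\{\tau_i,b\}$.

Next, suppose that $t<\tau_i$. Then the first term of (\ref{eq:premium}) vanishes. On $W$, the runner-up wins by rule 2. She is not in $J$ and her threshold exceeds $t\geq1+r$, so she cannot win with a bid below $1+r$. This proves the claim.

We bound the expectation of (\ref{eq:premium}) in three steps.

{\em Step 1: the threshold $\tau$.} By (R2), $\Pr[B]\leq\rho/n+3K\bar w/n$. The event $B$ is independent of $\tau$, and $\E[\psi(\tau)]=S(t)/C$. Since $1-\rho/n=C+\sigma$, we get
\begin{align}\label{eq:step1}
\E[\one_{B^c}\psi(\tau)]\geq S(t)+\left(\sigma-\frac{3K\bar w}{n}\right)\E[\psi(\tau)].
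\end{align}

{\em Step 2: the change of threshold and the sale to the runner-up.} Let $T$ be the event that some agent outside $J\cup\{i\}$ bids at least $1+r$. Conditioning on $\theta$, $J$, and $r$ gives
\begin{align*}
\E[\one_{B^c}(\psi(\tau_i)-\psi(\tau))]=\epsilon\Delta\cdot\E[r\one_{T\cap B^c}],
\end{align*}
where
\begin{align*}
\Delta=\E\big[\one\{a_2<\tau\leq a_3\}\cdot\big(\lambda\psi(t_0)+(1-\lambda)\psi(a_4)-\psi(\tau)\big)\big].
\end{align*}
The event $T\cap B^c$ implies $r\leq w$. Conversely, it holds whenever $r\leq w$ and $J$ contains neither the leader nor the runner-up. The last condition has probability at least $1-6/n\geq1/2$. Hence $g/2\leq\E[r\one_{T\cap B^c}]\leq g$. There are three cases.
\begin{itemize}
\item If $t<a_2$, then $\Delta\geq\alpha\lambda(t_0-1)\geq d$.
\item If $t\geq a_4$, then $\Delta\geq\alpha(\beta-\lambda K)=\alpha\beta/2\geq d$.
\item If $t\in[a_2,a_4)$, then $\Delta\geq-K$, while $\E[r\one_W]\geq\kappa\alpha\cdot\frac12\cdot\frac14\cdot g=2\epsilon Kg$.
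\end{itemize}
In all three cases,
\begin{align}\label{eq:step2}
\E[\one_{B^c}(\psi(\tau_i)-\psi(\tau))]+\E[r\one_W]\geq\epsilon dg/2.
\end{align}

{\em Step 3: the cost of the flag.} Suppose that $b\geq a_2$. If $\tau\in(a_0,a_1]$, then $\tau_i=\tau\leq b-\beta$. Also, $\Pr[B^c]\geq1-3/n\geq1/2$. Thus,
\begin{align}\label{eq:step3}
\E[\one_{B^c}\max\{b-\tau_i,0\}]\geq\alpha\beta/2=K\kappa\geq K\Pr[\text{flag raised}].
\end{align}
If $b<a_2$, the negative term of (\ref{eq:premium}) is absent.

By (\ref{eq:step1}), (\ref{eq:step2}), and (\ref{eq:step3}), the expected premium is at least
\begin{align*}
S(t)+\left(\sigma-\frac{3K\bar w}{n}\right)\E[\psi(\tau)]+\frac{\epsilon dg}{2}.
\end{align*}
If $w<2^{-N}$, then $3K\bar w/n\leq2^{-N}\leq\sigma$, and we are done. Otherwise, some possible value of $r$ lies in $[\bar w/2,w]$, so $g\geq\bar w/(2N)$. By the choice of $N$, we then have $\epsilon dg/2\geq3K^2\bar w/n$. As $\E[\psi(\tau)]\leq K$, the expected premium is again at least $S(t)$. This completes the proof of the ``if'' parts.

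\subsection{Proving the ``only if'' parts of Theorem~\ref{thm:many}}\label{sec:many-only-if}
Consider an auction that achieves $R$. By averaging over all permutations of the agents, we may assume that it is anonymous. Let $x_w(z)$ and $q_w(z)$ be the allocation and the premium of an agent who bids $z$ when the other bids are $1+w,1,\dots,1$.

On the profile $(1,\dots,1)$, payments equal allocations, so $x_0(1)\geq\rho/n$. On the profile $(z,1,\dots,1)$, the revenue is at most $1+q_0(z)$, so $q_0\geq S$. Lemma~\ref{lem:alt} gives
\begin{align}\label{eq:row0}
1\geq x_0(H)=x_0(1^+)+I(q_0)\geq\rho/n+C,
\end{align}
which proves part (a).

Now let $R$ be $K$-regular and set $w_1=1/(2K^2)$, so that $S=0$ on $[1,1+2w_1)$. Fix $w\in(0,w_1]$. Since $q_0$ is non-decreasing and $1/w-1/(2w_1)\geq1/(2w)$, the first inequality in (\ref{eq:row0}) yields
\begin{align*}
\sigma\geq x_0(1^+)-\frac{\rho}{n}+\int_1^{1+2w_1}\frac{q_0(z)}{(z-1)^2}\ud z\geq\left(x_0(1^+)-\frac{\rho}{n}\right)+\int_1^{1+w}\frac{q_0(z)}{(z-1)^2}\ud z+\frac{q_0(1+w)}{2w}.
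\end{align*}
The three terms on the right are non-negative. Hence $q_0(1+w)\leq2\sigma$ and, by Lemma~\ref{lem:alt}, $x_0(1+w)\leq\rho/n+2\sigma$. So the leader pays at most $\rho/n+4\sigma$ on the profile $(1+w,1,\dots,1)$. Each other agent pays $x_w(1)$ there, and the revenue is at least $\rho+w/K$ by (R2). Therefore,
\begin{align}\label{eq:floor}
x_w(1)\geq\frac{\rho}{n}+\frac{w}{Kn}-4\sigma.
\end{align}

Next, consider the profile $(z,1+w,1,\dots,1)$. Its revenue is at most $1+q_w(z)+q_{z-1}(1+w)$. Let $f_w(z)=q_{z-1}(1+w)\cdot\one\{z\geq1+2w_1\}$. Then $q_w\geq S-f_w$ on the whole of $[1,H]$, and Lemma~\ref{lem:alt} gives $1\geq x_w(1)+C-I(f_w)$. Together with (\ref{eq:floor}), this implies
\begin{align}\label{eq:need}
I(f_w)\geq\frac{w}{Kn}-5\sigma.
\end{align}

On the other hand, Lemma~\ref{lem:alt} applied to the second agent shows that $\int_0^{w_1}q_{z-1}(1+w)w^{-2}\ud w\leq1$ for every $z$. By Tonelli's theorem,
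\begin{align*}
\int_0^{w_1}\frac{I(f_w)}{w^2}\ud w\leq I\big(\one\{z\geq1+2w_1\}\big)=\frac{1}{2w_1}=K^2.
\end{align*}
Divide (\ref{eq:need}) by $w^2$ and integrate over $[\delta,w_1]$, where $\delta=w_1e^{-(K^3+K)n}$. We obtain $K^2\geq K^2+1-5\sigma/\delta$, that is,
\begin{align*}
\sigma\geq\frac{\delta}{5}=\frac{e^{-(K^3+K)n}}{10K^2}.
\end{align*}
This proves part (b) and completes the proof of Theorem~\ref{thm:many}.

We remark that if only the leader ever pays a premium, then $f_w=0$ and (\ref{eq:need}) forces $\sigma\geq1/(10K^3n)$. So the premiums charged to lower bidders in Section~\ref{sec:many-if} cannot be avoided.

\subsection{Applications of Theorem~\ref{thm:many}}\label{sec:appl}
Let $\ln^+z=\max\{\ln z,0\}$. For $\rho<1$ and $y=\max\{1,\gamma\hu\}$, the total mass of $\nu$ for the target $R_{\gamma,\rho}$ is
\begin{align*}
C(R_{\gamma,\rho})=\rho\ln^+\frac{\hu-1}{1/\rho-1}+\frac{y-\max\{1,\rho\hu\}}{\hu-1}+\rho\ln^+\frac{H-1}{y/\rho-1}.
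\end{align*}
Let $\rho_0=\min\{1/\hu,\hu/H\}$, and let $\rho_\infty\in(1/H,1)$ be the unique solution of $\rho\ln\frac{H-1}{1/\rho-1}=1$. The left side is increasing in $\rho$ and is below $1$ at $\rho=H^{-1/2}$, so $\rho_0\leq H^{-1/2}<\rho_\infty$. Denote by $\Gamma_n(\rho)$ the supremum of the values $\gamma$ for which $(\gamma,\rho)$ is achievable with $n$ agents.

\begin{corollary}\label{cor:frontier}
Fix $H$, $\hu\in(1,H]$, and $\rho\in(0,1]$. The following hold for all sufficiently large $n$.
\begin{itemize}
\item[(i)] If $\rho<\rho_0$, then $\Gamma_n(\rho)=1-\rho\Lambda_n(\hu)$.
\item[(ii)] If $\rho_0<\rho<\rho_\infty$, then $\Gamma_n(\rho)=\gamma_n-e^{-\Theta(n)}$, where $\gamma_n$ is the unique solution of $C(R_{\gamma,\rho})=1-\rho/n$ in $(\rho,1)$. The hidden constants depend on $H$, $\hu$, and $\rho$.
\item[(iii)] If $\rho\geq\rho_\infty$, then no DSIC auction is $\rho$-robust.
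\end{itemize}
\end{corollary}
\begin{proof}
For (i), inequality (\ref{eq:mu}) gives $\rho\,(1+n\Lambda_n(\hu))\leq\rho\hu\leq1$. Since $\gamma=1-\rho\Lambda_n(\hu)$ tends to $1$, we eventually have $\gamma\geq\rho$ and $\rho H\leq\gamma\hu$, and Theorem~\ref{thm:exact} applies. For (iii), we have $C(R_{\rho,\rho})\geq1$, so the margin is negative.

For (ii), the targets $R_{\gamma,\rho}$ with $\gamma\in[\rho,1]$ are $K$-regular for a common $K$. Indeed, (R1) and (R2) hold once $K\geq\max\{H,\frac{1}{1-\rho},\frac1\rho,\frac{\hu}{\hu-1}\}$. Since $\rho>\rho_0$, at least one of $[1/\rho,\hu]$ and $[\hu/\rho,H]$ is an interval of positive length, and it provides (R3) for large $K$.

The function $f(\gamma)=C(R_{\gamma,\rho})$ is non-decreasing and Lipschitz on $[\rho,1]$. It is also convex, because $S(z)$ is convex in $\gamma$ for every $z$. We have $f(\rho)<1$ since $\rho<\rho_\infty$. We have $f(1)>1$ since, for $\gamma=1$, the measure $\nu$ has mass more than $1$: the function $S$ dominates $(\hu-1)\one\{z\geq\hu\}$, whose image under $I$ is $1$, and does so strictly inside the interval found above.

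So $f$ equals $1$ at a unique point of $(\rho,1)$, near which its slope lies between two positive constants. Hence $\gamma_n$ is well defined for large $n$. For $\gamma$ just below $\gamma_n$, the margin of $R_{\gamma,\rho}$ is $f(\gamma_n)-f(\gamma)=\Theta(\gamma_n-\gamma)$. The claim follows from Lemma~\ref{lem:target} and Theorem~\ref{thm:many}(b).
\end{proof}

Theorem~\ref{thm:many} also covers the second setting of \citet{CK24}. There, robustness is a differentiable function $\rho(\eta)$ of the prediction error, with $\rho(\eta)$ non-increasing and $\eta\rho(\eta)$ non-decreasing. The requirement $R(t)=t\cdot\rho(\max\{t/\hu,\hu/t\})$ is then a target. With $n\geq2$ agents, it is achievable if $C(R)\leq1-1/n$, and only if $C(R)\leq1-\rho(\hu)/n$.

\section{Wide ranges of valuations}\label{sec:wide}
Our last result has explicit error terms and places no restriction on $n$.

\begin{theorem}\label{thm:wide}
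Let $n\geq1$ and $\hu\geq\rho^{-2}$, and define $G=\gamma+\rho\,(\ln(\rho M)+\Lambda_n(1/\rho))$. The pair $(\gamma,\rho)$ is achievable if $G\leq1$, and only if
\begin{align*}
G\leq1+\rho\cdot\min\big\{3,\ (n-1)\rho\,(3+\ln(1/\rho))\big\}.
\end{align*}
\end{theorem}

To compare this with (\ref{eq:CK}), let $D_n(s)=\ln s-\Lambda_n(s)$, so that $G=\gamma+\rho\ln M-\rho D_n(1/\rho)$. By (\ref{eq:Lambda}), $D_n(s)=(n-1)\int_1^s\mu_n(z)z^{-2}\ud z$. This is non-decreasing in $s$, with limit
\begin{align*}
\sum_{k\geq0}\frac{n-1}{(k+1)(k+n)}=\sum_{k=1}^{n-1}\frac1k=:h_{n-1}.
\end{align*}
By (\ref{eq:mu}), $\Lambda_n(s)\leq1$ for $s\leq n$. Together with $h_{n-1}\leq1+\ln n$, this gives
\begin{align}\label{eq:D}
\big|D_n(s)-\ln\min\{n,s\}\big|\leq1\qquad\text{for all }s\geq1.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
The ``if'' part is Lemma~\ref{lem:auction} with $s=1/\rho$. Its first assumption holds by (\ref{eq:mu}).

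For the ``only if'' part, let $R=R_{\gamma,\rho}$ and let $m$ be as in Lemma~\ref{lem:ER}. The function $Fm$ tends to $0$ at $1$ and has derivative $(R(z)-(n-1)m(z))/z^2$ almost everywhere. So Lemma~\ref{lem:ER} with $s=H$ and equation (\ref{eq:cost}) give
\begin{align*}
\gamma+\rho\ln M\leq1+(n-1)\int_1^H\frac{m(z)}{z^2}\ud z.
\end{align*}
We have $R(y)\leq\rho y+\hu\cdot\one\{y\geq\hu\}$. For $z>\hu$, the second term contributes at most $F(z)^{-1}\int_{\hu}^z\hu y^{-2}\ud y\leq1$ to $m(z)$. Thus $m(z)\leq\rho\mu_n(z)+\one\{z>\hu\}$ and, using $\hu\geq\rho^{-2}$,
\begin{align}\label{eq:G}
G-1\leq\rho\,\big(h_{n-1}-D_n(1/\rho)\big)+(n-1)\rho^2.
\end{align}
Since $\mu_n(z)\leq1+\ln z$, we have $h_{n-1}-D_n(s)\leq(n-1)(2+\ln s)/s$. This proves the second bound in the minimum.

It remains to show that $G\leq1+3\rho$. If $n\leq1/\rho$, this follows from (\ref{eq:D}) and (\ref{eq:G}). If $n>1/\rho$, we use Theorem~\ref{thm:many}(a) and the fact that $S=R-1$ on $[1/\rho,H]$. Together with (\ref{eq:cost}), they give
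\begin{align*}
1\geq C(R)\geq\frac{R(H)-1}{H}+\int_{1/\rho}^H\frac{R(z)-1}{z^2}\ud z=\gamma+\rho\ln(\rho M)-\rho.
\end{align*}
As $\Lambda_n(1/\rho)\leq1$, we get $G\leq1+2\rho$.
\end{proof}

The theorem also applies when there is no prediction. Let $\rho^*$ be the supremum of the fractions of the highest valuation that a DSIC auction can guarantee on every profile.

\begin{corollary}
As $H\to\infty$, we have $1/\rho^*=\ln H-\ln\min\{n,\ln H\}+O(1)$, uniformly in $n$. For fixed $n$, we have $1/\rho^*=1+\ln H-h_{n-1}+o(1)$.
\end{corollary}
\begin{proof}
Take $\gamma=\rho$ and $\hu=H$, so that $G/\rho=1+\ln H-D_n(1/\rho)$. By (\ref{eq:CK}), only values $\rho\geq1/(1+\ln H)$ matter, and they satisfy $H\geq\rho^{-2}$ for large $H$. Since $D_n(s)\leq\ln s$, Theorem~\ref{thm:wide} gives $1/\rho^*=(1+o(1))\ln H$. For $1/\rho$ of this order, $D_n(1/\rho)=\ln\min\{n,\ln H\}+O(1)$ by (\ref{eq:D}), and the first claim follows. For fixed $n$, $D_n(1/\rho)$ tends to $h_{n-1}$ and the minimum in Theorem~\ref{thm:wide} tends to $0$, which gives the second.
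\end{proof}

\section{Conclusion}
The trade-off of \citet{CK24} is optimal for one agent, but for $\hu>1$ it can be improved at every point once there are more. We have found the exact trade-off near perfect consistency for every number of agents, and the rest of it, apart from the value $\rho=\rho_0$, up to an error that is exponentially small in that number.

We have not determined the exact trade-off for a small number of agents outside the range of Theorem~\ref{thm:exact}. Also, the constants $c$ and $c'$ in Theorem~\ref{thm:many} are far apart, and our $c$ is too small to be useful in markets of realistic size. Finding the right exponent is an open problem. So is closing the gap of order $\rho$ in Theorem~\ref{thm:wide} when $n$ is comparable to $1/\rho$.

\end{document}
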